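# Mixup Learns, Then Forgets: Collapse to Linear Prediction in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixup trains a model on convex combinations of pairs of examples and of their labels. Its regularization effect is usually described through a Taylor approximation, which does not say what the trained model predicts. We study this question in high dimension, for the exact Mixup risk and polynomial sample sizes $n$. Our main result is a reversed generalization bound for Gaussian kernels and ReLU neural tangent kernels. For well-conditioned log-concave inputs of effective dimension $D$ and arbitrary labels, every model of squared norm $o(nD)$ that fits the mixed examples has a test loss no better than that of a linear model. This holds for the squared and cross-entropy losses, and the scale $nD$ is sharp. It follows that stochastic gradient descent with Mixup loses all its advantage over linear prediction after a large constant number of epochs, even on problems that it solves without Mixup. For Gaussian inputs we compute the limit of the whole regularization path: nonlinear components are first learned and then erased, leaving ordinary least squares. Finally, two-layer ReLU networks with trained features forget every nonlinear component that is spread over many directions.

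## 1 Introduction

An overparameterized model can fit its training set in many ways, and regularization decides which fit is returned. Among the most widely used regularizers is Mixup (Zhang et al., 2018; Tokozume et al., 2018), which replaces the examples by random convex combinations of pairs of examples. It was introduced to encourage linear behavior between training points, and it often improves accuracy and calibration.

Carratino et al. (2022) and Zhang et al. (2021) expanded the Mixup risk to second order and identified penalties on the derivatives of the model. In the analysis of Carratino et al., one penalty draws the Jacobian towards that of a least-squares linear fit. Such an expansion gives the direction in which Mixup pushes a model, but not how far the model moves. Experiments show that the answer depends on training time. Liu et al. (2023) found that the test error of ResNets trained with Mixup first falls and then rises, and they saw no such rise without Mixup.

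We show that in high dimension the push towards linearity eventually removes the entire benefit of using a nonlinear model. The target of a mixed example is a sum of two terms, one for each parent. A model can reproduce these $n$ individual terms by memorizing them. Any nonlinearity that generalizes, however, creates an *interaction* between the two parents, which is absent from the targets and much more expensive to cancel by memorization. Once the labels are memorized, such a nonlinearity only increases the Mixup risk. Our contributions, summarized in Table 1, are the following.

- We prove a lower bound on the test loss of *every* kernel model in terms of its Mixup training loss and its norm, with a sharp norm threshold.
- We deduce that weight decay, gradient flow and stochastic gradient descent (SGD) fall back to the performance of a linear model, for any target and any Mixup parameter.
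- For Gaussian inputs we give an explicit limit for the trained predictor. It yields a U-shaped test curve and an exact test-time correction.
- We prove that forgetting also occurs in two-layer networks that learn their features.

| Result | Model | Inputs | Loss | Conclusion |
|---|---|---|---|---|
| Theorems 1, 5 | kernel | log-concave | squared, cross-entropy | no gain over linear models |
| Theorem 7 | ReLU tangent kernel | Gaussian | squared | exact limiting predictor |
| Theorem 8 | two-layer network | Gaussian | squared | diffuse components are erased |

*Table 1: Summary of the results.*

Section 2 fixes the setting, and Section 3 presents the lower bound. Section 4 draws its consequences for training. Section 5 discusses related work and limitations. All proofs are in the Appendix.

## 2 Notations and setting

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\hat z=z/|z|$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $C$ denotes constants that may depend on the fixed parameters of a statement, such as $\alpha,\beta,c,\pi,L$ and the kernel below. They never depend on the dimension or on $n$. "Linear model" always includes an intercept.

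**Learning problem.** The examples $\xi_i=(x_i,y_i)$, $i\in[n]$, are independent copies of $\xi=(X,Y)\in\mathbb R^d\times\mathbb R^c$. The loss is the squared error or the cross-entropy,
$$\ell^{\rm SE}(y,u)=\tfrac12|y-u|^2,\qquad \ell^{\rm CE}(y,u)=\log\sum_k e^{u_k}-y^\top u .$$
The test loss is $R(f)=\mathbb E\,\ell(Y,f(X))$, and $R_{\rm lin}$ is its infimum over affine functions.

**Assumption A.** We have $X=MW$, where $M$ is an invertible matrix and $\mathbb E|X|^2=1$. The vector $W$ is centered with density $e^{-V}$, where $V\in C^2$ and $\beta^{-1}I\preceq\nabla^2V\preceq\beta I$. The *effective dimension* $D=\|M\|_{\rm op}^{-2}$ satisfies $2\le D\le n\le D^L$. For the squared error, $|Y|\le1$ and we set $\pi=1$. For the cross-entropy, $Y$ is one-hot and each class has probability at least $\pi>0$.

Every nondegenerate centered Gaussian, once rescaled, is of this form, with $D=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$. Nothing is assumed about how $Y$ depends on $X$.

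**Mixup.** Fix $\alpha>0$. Let $\lambda\sim\nu=\mathrm{Beta}(\alpha,\alpha)$, $\mu=1-\lambda$ and $r=\sqrt{\lambda^2+\mu^2}$. Put $\bar\ell(y,u)=\ell(y,u)-\inf_{u'}\ell(y,u')$. Up to a term that does not depend on $f$, the Mixup risk is
$$\mathcal E(f)=\frac1{n^2}\sum_{i,j=1}^n\mathbb E_\lambda\,\bar\ell\big(\lambda y_i+\mu y_j,\ f(\lambda x_i+\mu x_j)\big)\ \ge0 .$$
A small value of $\mathcal E(f)$ means that $f$ fits the mixed labels. We write $\xi'=(X',Y')$ and $\xi''=(X'',Y'')$ for independent copies of $\xi$, and $Z=\lambda X+\mu X'$.

**Models.** Except in Theorem 8, each coordinate of $f$ lies in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $K$. The norms of $\mathcal H$ and $\mathcal H^c$ are written $\|\cdot\|$.

**Assumption B.** We have $K(z,z)\le1$ and
$$K(z,z')=a(|z|^2)\,a(|z'|^2)\,h\big(b(|z|^2)\,b(|z'|^2)\langle z,z'\rangle\big),\qquad h(t)=\sum_{k\ge0}h_kt^k .$$
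Here $a,b,h$ are fixed, $h_k\ge0$, and $h_k>0$ for even $k\geq2$. The functions $a,b$ are positive and real analytic near $[1/2,1]$, and $\lambda\mapsto\lambda\, b(r^2)$ is strictly increasing on $[0,1]$.

The Gaussian kernel corresponds to $a(s)=e^{-s/2\sigma^2}$, $b=1$ and $h(t)=e^{t/\sigma^2}$. The neural tangent kernel (Jacot et al., 2018) of a fully connected ReLU network without biases, of any depth, corresponds after scaling to
$$a(s)=\min(\sqrt s,2),\qquad b(s)=s^{-1/2}.\tag{1}$$
The minimum clips inputs at radius 2, which they exceed with exponentially small probability.

## 3 Mixup as a linearity test

A generalization bound says that a model with small training loss and moderate norm has a small test loss. For Mixup in high dimension, an inequality holds in the other direction.

**Theorem 1.** *Under Assumptions A and B, there is a function $\zeta\ge0$ of the sample, with $\mathbb E\zeta^2\le1$, such that simultaneously for all $f\in\mathcal H^c$,*
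$$R(f)\ \ge\ R_{\rm lin}-C\sqrt{\mathcal E(f)}-C\zeta\left(\frac1{\sqrt n}+\frac{\|f\|}{\sqrt{nD}}\right).\tag{2}$$

The important factor is $D$. Ordinary uniform convergence controls models with $\|f\|^2\ll n$, which cannot memorize the sample. Inequality (2) applies up to $\|f\|^2\ll nD$, far into the range where they can.

The proof has two parts. The first says that a function that is nearly additive in the two parents is nearly affine, with a dimension-free constant. This is a linearity test in the spirit of Blum et al. (1993). Fix two sets of labels $\mathcal Y_1,\mathcal Y_2$, each of probability at least $\pi$, and let
$$\Omega=\{Y\in\mathcal Y_1,\ Y'\in\mathcal Y_2,\ 1/4\le\lambda\le3/4\}.$$

**Lemma 2.** *Under Assumptions A and B, for all $f\in\mathcal H$ and all integrable $u,v$,*
$$\inf_{g\ \rm affine}\|f(X)-g(X)\|_2\le C\,\mathbb E\big[\mathbf 1_\Omega\,|f(Z)-u(\xi,\lambda)-v(\xi',\lambda)|\big]+C\|f\|/n .$$

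The second part says that the training pairs perform this test with effective sample size $nD$. For a function $G(\xi,\xi',\lambda)$, let $U_n[G]$ be the average of $\mathbb E_\lambda G(\xi_i,\xi_j,\lambda)$ over $i\le n/2<j$.

**Lemma 3.** *Under Assumptions A and B, let $\chi(\xi)$ satisfy $\|\chi\|_2\le1$ and be orthogonal to all affine functions of $X$. There is a function $T(\xi,\xi',\lambda)$ that vanishes outside $\Omega$, with $|T|\le C$ and $\mathbb E[T|\xi,\lambda]=\mathbb E[T|\xi',\lambda]=0$, such that*
$$\mathbb E\sup_{\|f\|\le1}\big|\mathbb E[\chi f(X)]-U_n[Tf(Z)]\big|^2\le\frac C{nD}.$$

The Mixup targets are additive in the two parents, so they are uncorrelated with $T$. A model that fits them is therefore nearly uncorrelated with any fixed nonlinear feature $\chi$. Theorem 1 follows by taking for $\chi$ the residual of the best linear model.

## 4 The effects of Mixup along training

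Training reaches the regime of Theorem 1 because all $n^2$ segments can be memorized at the cost of $n$ points. From now on, limits are taken as $D\to\infty$.

**Lemma 4.** *Under Assumptions A and B, for every $\varepsilon>0$ there is $B<\infty$ such that, with probability tending to one, some $f^\circ\in\mathcal H^c$ has $\mathcal E(f^\circ)\le\varepsilon$ and $\|f^\circ\|^2\le Bn$.*

We consider three estimators $\hat f_\tau$, indexed by an amount of training $\tau$:

1. the minimizer of $\mathcal E(f)+\|f\|^2/(2\tau n)$;
2. the gradient flow of $\mathcal E$ in $\mathcal H^c$, started at $0$, at time $\tau n$;
3. the average of the first $\lceil\tau n\rceil$ iterates of SGD, started at $0$, with one random mixed example per step and a fixed step size $\gamma\in(0,1/2]$.

For SGD, $\tau$ is the number of epochs.

**Theorem 5.** *Under Assumptions A and B, let $\tau\to\infty$, however slowly, with $\tau=O(D)$. For both losses and each of the three estimators,*
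$$\mathcal E(\hat f_\tau)=o_P(1)\qquad\text{and}\qquad R(\hat f_\tau)\ge R_{\rm lin}-o_P(1).$$

The next example shows that Mixup is responsible for this failure, and that the scale $nD$ in (2) cannot be improved.

**Corollary 6.** *Let $X\sim\mathcal N(0,I/d)$, with two classes given by the sign of $X_1X_2$. Use the cross-entropy, $n=d^5$, and a kernel satisfying Assumption B. Let $\tau\to\infty$ with $\tau=O(d)$.*

1. *Without Mixup, each of the three estimators has test loss $o_P(1)$.*
2. *With Mixup, each has test loss at least $\log2-o_P(1)$, the loss of a uniform guess.*
3. *For every $\varepsilon>0$ there is $B$ such that, with probability tending to one, some $f$ has $\mathcal E(f)\le\varepsilon$, $R(f)\le\varepsilon$ and $\|f\|^2\le Bnd$.*

We now describe the path that leads to this collapse. Let $X\sim\mathcal N(0,I/d)$ and $c=1$. Denote by $\eta_k(\hat X)$ the projection of $Y$ on the spherical harmonics of degree $k$. For an integer $m$, define on $L^2(\nu)$
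$$v_k(\lambda)=\lambda^kr^{1-k},\qquad \mathcal K=\sum_{k>m}h_k\,v_k\otimes v_k,\qquad S_\tau=(I+2\tau\mathcal K)^{-1},$$
and set
$$I_k=\mathbb E r^2-2\,\mathbb E v_k^2,\qquad \kappa_k(\tau)=\frac{2\langle v_k,S_\tau v_1\rangle}{2\langle v_k,S_\tau v_k\rangle+I_k}.\tag{3}$$

**Theorem 7.** *Let $X\sim\mathcal N(0,I/d)$, $|Y|\le1$ and $\mathbb EY=0$. Let $n=\lfloor d^L\rfloor$ with $m<L<m+1$ and $m\ge1$. Let $K$ satisfy Assumption B and (1), with $h_0,\dots,h_m>0$. For the squared error and every fixed $\tau>0$, the first estimator satisfies*
$$\Big\|\hat f_\tau(X)-\sum_{k=1}^m\kappa_k(\tau)\,\eta_k(\hat X)\Big\|_{L^2(X)}=o_P(1).$$
*Moreover $\kappa_1\equiv1$. For $k\ge2$, we have $0<\kappa_k(0)<1$ and $\kappa_k(\tau)\to0$ as $\tau\to\infty$.*

The component $\eta_1$ agrees with the population least-squares predictor up to $o(1)$. Hence
$$R(\hat f_\tau)=R_{\rm lin}-\frac12\sum_{k=2}^m\kappa_k(\tau)\big(2-\kappa_k(\tau)\big)\|\eta_k\|_2^2+o_P(1).$$
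If the target has nonvanishing components of degree between $2$ and $m$, the test loss is below $R_{\rm lin}$ for small $\tau$ and returns to $R_{\rm lin}$ for large $\tau$. In (3), $I_k$ is the size of the interaction created by a component of degree $k$. The operator $S_\tau$ gives the part of a label residual that has not been memorized. The first quantity stays fixed while the second tends to zero.

Finally, we leave the kernel regime. Consider networks of any finite width, with normalized inputs and both layers trained,
$$f(z)=\sum_j o_j\big(\sqrt d\,\langle w_j,\hat z\rangle+t_j\big)_+ .$$
Let $\mathcal W(f)$ be the infimum of the weight decay penalty $\frac12\sum_j(o_j^2+|w_j|^2+t_j^2)$ over representations of $f$. For a homogeneous harmonic polynomial $\chi$ of degree $k$ with $\|\chi(X)\|_2=1$, define
$$\iota(\chi)^2=\frac1d\sup_{|e|=1}\mathbb E\,(\partial_e\chi(X))^2\in[k/d,\,k].$$
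This is the largest influence of one direction on $\chi$. It equals $1$ for $d\,x_1x_2$. For even $d$, it equals $2/d$ for the dense quadratic $\chi_\star(x)=\sqrt{d/2}\sum_l(-1)^lx_l^2$.

**Theorem 8.** *Let $X\sim\mathcal N(0,I/d)$, let $Y$ be real with bounded sub-exponential norm, and use the squared error. Fix $k\ge2$ and $0<\theta<\theta'$. Let $d^{k+4}\le n\le d^L$ and $\omega=d^{-\theta}\sqrt{d/n}$. Let $\hat f$ minimize $\mathcal E+\omega\mathcal W$ over all networks, up to an error $\omega$. Then $\mathcal E(\hat f)=o_P(1)$, and*
$$\mathbb E_X[\chi(X)\hat f(X)]=o_P(1)$$
*for every deterministic $\chi$ as above, of degree $k$, with $\iota(\chi)\le d^{-\theta'}$.*

*In particular, take $Y=\chi_\star(\hat X)$, $n=d^9$ and $\theta<1/2$. Then $R(\hat f)\ge R(0)-o_P(1)$, whereas the same estimator without Mixup has test loss $o_P(1)$.*

## 5 Discussion

**Comparison with related work.** Liu et al. (2023) discovered the harm of over-training with Mixup. They attributed it to noise in the mixed labels and bounded the risk of a random feature model from above. Our results give lower bounds, a time scale, and the limiting predictor. The failures studied by Guo et al. (2019) and Chidambaram et al. (2022) come from mixed points that collide with training points. In our setting the examples are nearly orthogonal, and the mixed labels can all be fitted. Chidambaram and Ge (2025) show that Mixup makes linear models select low-variance features, and bound the Mixup loss of general models from below by a variance.

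Benefits of Mixup have been proved for linear classifiers (Oh and Yun, 2023) and for multi-view data (Chidambaram et al., 2023; Zou et al., 2023). Morisset et al. (2026) obtain exact asymptotics for augmentations of single examples with $O(n)$ features. Without augmentation, kernel regression on the sphere learns all components of degree at most $m$, even at interpolation (Ghorbani et al., 2021). Theorem 7 is the counterpart of that result for Mixup.

Several ideas in the proofs come from earlier work. The split of a predictor into a smooth part and spikes is standard in the study of benign overfitting (Bartlett et al., 2021). Step 3 in the proof of Lemma 2 is a vector form of an argument of Johnson and Barron (2004), which extends an inequality of Brown (1982). The weight $\sqrt{n/d}$ used for Theorem 8 corresponds to the one found by Bubeck et al. (2020) for memorizing $n$ isolated points.

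**Jacobian regularization.** Carratino et al. (2022) inferred from their expansion that Mixup is biased towards the least-squares linear model. Theorem 7 confirms this without an expansion in the perturbation. It also shows that the strength of the bias is not set by $\alpha$ alone. For every fixed $\alpha>0$, the bias dominates once the labels have been memorized.

**Correction at test time.** The rescaling proposed by Carratino et al. is the identity for homogeneous models and centered data, so it does not remove the factors $\kappa_k$. Theorem 7 gives a correction that does. The operator $P_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}X')$ is a contraction of $L^2(X)$, and it multiplies $\eta_k$ by $\rho^k$ up to $o(1)$. Suppose that all $\kappa_k(\tau)$ are nonzero, as is the case for small $\tau$. Choose distinct $\rho_1,\dots,\rho_m\in(0,1]$ and solve the Vandermonde system $\sum_jq_j\rho_j^k=1/\kappa_k(\tau)$ for $k\in[m]$. Then $\sum_jq_jP_{\rho_j}\hat f_\tau-\sum_{k\le m}\eta_k\to0$ in $L^2(X)$, in probability.

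**Limitations.** The constants are not optimized, and we do not claim that the collapse is complete at practical sizes. The bounds concern the test loss. If the linear signal is zero, a vanishing nonlinear component can still determine the predicted class. Theorem 5 says nothing about more than order $D$ epochs. Assumption A excludes well-separated clusters, and Theorem 8 leaves room for nonlinear features that depend on few directions. Deep networks with trained features are not covered.

## 6 Conclusions

In high dimension, fitting the Mixup targets amounts to passing a linearity test, and this test remains valid for models that memorize their training set. Kernel models therefore learn nonlinear structure and then lose it, and two-layer networks lose its diffuse part. An explanation of the benefits of Mixup on nonlinear tasks must use something that these settings exclude, such as early stopping, cluster structure or learned low-dimensional features. Which features survive in deep networks remains an open question.

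## Appendix A. Proofs

### A.1 Standard tools

**(F1) Log-concave measures** (Bakry et al., 2014). Under Assumption A, $\operatorname{Var}F(W)\le\beta\,\mathbb E|\nabla F(W)|^2$, and 1-Lipschitz functions of $W$ are sub-Gaussian with variance parameter $\beta$. Hence $\operatorname{Cov}X\preceq\beta I/D$ and, for every $p$,
$$\big\||X|^2-1\big\|_p+\|\langle X,X'\rangle\|_p\le C_pD^{-1/2}.\tag{4}$$
Integration by parts gives $\mathbb E[F\nabla V]=\mathbb E\nabla F$ for polynomials $F$, and $\mathbb E[\nabla V\nabla V^\top]=\mathbb E\nabla^2V\preceq\beta I$.

**(F2) Anti-concentration** (Carbery and Wright, 2001). Under any log-concave law, a nonzero polynomial $F$ of degree at most $k$ satisfies $\mathbb P(|F|\le t\|F\|_2)\le Ck\,t^{1/k}$. Consequently $\|F\|_2\le C_{k,p}\,\mathbb E[\mathbf 1_E|F|]$ for every event $E$ of probability at least $p$.

**(F3) Hoeffding's decomposition.** A square-integrable, Hilbert-valued $G(\xi,\xi')$ is the orthogonal sum of its mean, a centered function of $\xi$, a centered function of $\xi'$, and a part centered in each variable. Therefore
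$$\mathbb E\|U_n[G]-\mathbb EG\|^2\le\frac Cn\Big(\mathbb E\|\mathbb E[G|\xi]\|^2+\mathbb E\|\mathbb E[G|\xi']\|^2\Big)+\frac C{n^2}\mathbb E\|G\|^2 .$$

**(F4) Empirical covariances** (Rudelson, 1999; Oliveira, 2010). Let $G_1,\dots,G_N$, $N\geq2$, be i.i.d. in a Hilbert space, with $\|G_i\|^2\le\Lambda$ and $\Sigma=\mathbb EG_i\otimes G_i$. Then
$$\mathbb E\Big\|\frac1N\sum_iG_i\otimes G_i-\Sigma\Big\|_{\rm op}\le C\sqrt{\frac{\|\Sigma\|_{\rm op}\Lambda\log N}N}+C\frac{\Lambda\log N}N .$$
An average over all pairs $i\ne j$ is an average of averages over $\lfloor n/2\rfloor$ disjoint pairs. By Jensen's inequality, the bound holds with $N=\lfloor n/2\rfloor$ for averages over $i\ne j$ and $\lambda$.

**(F5) Moments.** A polynomial of degree $k$ in Gaussian variables, or on the sphere, satisfies $\|F\|_p\le C_kp^{k/2}\|F\|_2$ for $p\ge2$ (Beckner, 1992; Bakry et al., 2014). For $N$ i.i.d. centered real variables, the Marcinkiewicz–Zygmund and Rosenthal inequalities (Pinelis, 1994) give
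$$\Big\|\sum_iG_i\Big\|_p\le C\min\Big\{\sqrt{pN}\|G_1\|_p,\ \sqrt{pN}\|G_1\|_2+pN^{1/p}\|G_1\|_p\Big\}.$$

We write $\phi(z)=K(z,\cdot)$. By Assumption B, the elements of $\mathcal H$ are the functions
$$f(z)=\sum_k\sqrt{h_k}\,(ab^k)(|z|^2)\,\langle\theta_k,z^{\otimes k}\rangle,\tag{5}$$
and $\|f\|^2$ is the smallest value of $\sum_k|\theta_k|^2$ over such representations.

### A.2 Proof of Lemma 2

*Step 1: approximation by polynomials.* Let $k_0=\lceil4L\rceil$, fix $\lambda\in[0,1]$, and take the minimal representation (5). Let $f_>$ and $K_>$ collect the terms with $k>k_0$. Bounding an operator norm by a Hilbert–Schmidt norm gives
$$\mathbb Ef_>(Z)^2\le\|f\|^2\big(\mathbb EK_>(Z,\tilde Z)^2\big)^{1/2},$$
where $\tilde Z$ is an independent copy of $Z$ with the same $\lambda$. We always have $|K_>|\le1$. We also have $|K_>(Z,\tilde Z)|\le C|\langle Z,\tilde Z\rangle|^{k_0+1}$ when $(|Z|^2,|\tilde Z|^2,\langle Z,\tilde Z\rangle)$ is in a small fixed neighborhood of $(r^2,r^2,0)$. By (4), this fails with probability $O(D^{-p})$ for every $p$. Thus $\|f_>(Z)\|_2\le CD^{-(k_0+1)/4}\|f\|$.

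In each remaining term of (5), replace $ab^k$ by its Taylor polynomial of order $k_0$ at $r^2$. This gives a polynomial $p_\lambda(z)$ of degree at most $3k_0$. The error is at most $C\|f\|\,\big||z|^2-r^2\big|^{k_0+1}$ when $|z|^2$ is near $r^2$, and at most $C\|f\|(1+|z|)^{3k_0}$ everywhere. By (4) and $n\le D^L$,
$$\sup_{\lambda\in[0,1]}\|f(Z)-p_\lambda(Z)\|_2\le C\|f\|/n.\tag{6}$$
Put $F_\lambda(w,w')=p_\lambda(\lambda Mw+\mu Mw')$. Expanding shows that $F_\lambda=\sum_{j\le J}g_j(\lambda)G_j$. Here the $G_j$ are polynomials that do not depend on $\lambda$. The $g_j$ can be taken to be linearly independent analytic functions on $[0,1]$ that depend only on $a,b,L$.

*Step 2: the interaction is small.* Fix $\lambda\in[1/4,3/4]$ and let
$$N_\lambda=\mathbb E\big[\mathbf 1_\Omega|f(Z)-u-v|\,\big|\,\lambda\big]+\|f\|/n .$$
For four independent examples, define
$$\Delta G=G(\xi_1,\xi_1')-G(\xi_1,\xi_2')-G(\xi_2,\xi_1')+G(\xi_2,\xi_2').$$
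This operation annihilates $u+v$. The event $E=\{Y_1,Y_2\in\mathcal Y_1,\ Y_1',Y_2'\in\mathcal Y_2\}$ has probability at least $\pi^4$, and (6) gives $\mathbb E[\mathbf 1_E|\Delta F_\lambda|]\le CN_\lambda$. By (F2), $\|\Delta F_\lambda\|_2\le CN_\lambda$.

Write the Hoeffding decomposition as $F_\lambda=F^0+F^1(w)+F^2(w')+F^{12}(w,w')$. Orthogonality gives $\|\Delta F_\lambda\|_2=2\|F^{12}\|_2$, so $\|F^{12}\|_2\le CN_\lambda$.

*Step 3: the additive terms are nearly linear.* We have $\mu\nabla_wF_\lambda=\lambda\nabla_{w'}F_\lambda$. Integration by parts therefore gives
$$\mathbb E_{W'}\big[F^{12}(w,W')\nabla V(W')\big]=\frac\mu\lambda\nabla F^1(w)-\mathbb E\nabla F^2 .$$
By Cauchy–Schwarz in each direction and (F1), the squared norm of the left side is at most $\beta\,\mathbb E_{W'}F^{12}(w,W')^2$. With $q=(\lambda/\mu)\mathbb E\nabla F^2$, we get $\mathbb E|\nabla F^1-q|^2\le9\beta\|F^{12}\|_2^2$. The Poincaré inequality yields $\|F^1-\langle q,W\rangle\|_2\le3\beta\|F^{12}\|_2$. The same argument applies to $F^2$. Hence $F_\lambda$ is within $CN_\lambda$, in $L^2$, of an affine function of $(W,W')$.

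*Step 4: extrapolation to $\lambda=1$.* By analyticity, the $g_j$ are linearly independent on $[1/4,3/4]$, so their Gram matrix under $\nu$ on this interval is invertible. There is thus a fixed bounded function $g$ with $\int_{1/4}^{3/4}g\,g_j\,d\nu=g_j(1)$ for all $j$. It follows that
$$F_1=\int_{1/4}^{3/4}g(\lambda)F_\lambda\,d\nu(\lambda).$$
So $F_1=p_1(X)$ is within $C\int_{1/4}^{3/4}N_\lambda\,d\nu$ of an affine function of $(W,W')$. Conditioning on $W$ makes this an affine function of $X$. Inequality (6) at $\lambda=1$ completes the proof. ∎

### A.3 Proof of Lemma 3

*Construction of $T$.* Give $L^1(\Omega)\times\mathcal H$ the norm $\mathbb E[\mathbf 1_\Omega|G|]+\|f\|/n$. Consider the subspace of pairs $(f(Z)-u-v,\,f)$. By Lemma 2, the functional that maps such a pair to $\mathbb E[\chi f(X)]$ has norm at most $C$. The Hahn–Banach theorem provides a function $T$ supported on $\Omega$ with $|T|\le C$, and $f_0\in\mathcal H$ with $\|f_0\|\le C/n$, such that
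$$\mathbb E[\chi f(X)]=\mathbb E\big[T\,(f(Z)-u-v)\big]+\langle f_0,f\rangle\qquad\text{for all }f,u,v .$$
Taking $f=0$ gives the two centering properties.

*Concentration.* Let $G(\xi,\xi')=\mathbb E_\lambda[T\phi(Z)]$. The supremum in the lemma is at most $\|U_n[G]-\mathbb EG\|+C/n$. By (F3), symmetry and $n\ge D$, it suffices to show that $\mathbb E\|\mathbb E[G|\xi]\|^2\le C/D$.

Let $\lambda'$ be an independent copy of $\lambda$, with corresponding $\mu',r'$, and let $Z''=\lambda'X+\mu'X''$. Then
$$\mathbb E\|\mathbb E[G|\xi]\|^2=\mathbb E\big[T(\xi,\xi',\lambda)\,T(\xi,\xi'',\lambda')\,K(Z,Z'')\big].\tag{7}$$
Only $\lambda,\lambda'\in[1/4,3/4]$ contribute, and for these $\lambda\lambda'\le0.9\,rr'$. Since $K$ is finite on the diagonal, the radius of convergence of $h$ is at least $rr'b(r^2)b(r'^2)$. Thus $K$ is a smooth function of $(|Z|^2,|Z''|^2,\langle Z,Z''\rangle)$ near $(r^2,r'^2,\lambda\lambda')$, uniformly in $\lambda,\lambda'$.

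Expand $K$ to first order at this point. Because $K$ is bounded, the remainder is everywhere at most $C$ times the squared distance to the point. By (4), it contributes at most $C/D$ to (7).

Given $(\xi,\lambda,\lambda')$, the two factors $T$ are independent and centered. Every term of the expansion that does not involve both $X'$ and $X''$ therefore contributes zero. The only remaining term is a bounded multiple of $\langle X',X''\rangle$. Its contribution is at most
$$C\,\mathbb E\big|\mathbb E[TX'\,|\,\xi,\lambda]\big|^2\le C\|\operatorname{Cov}X\|_{\rm op}\le C/D .\qquad∎$$

### A.4 Proof of Theorem 1

*Step 1: a linear lower bound on $R$.* We construct $\chi(\xi)\in\mathbb R^c$ whose coordinates satisfy the hypotheses of Lemma 3, and such that
$$R(f)\ge R_{\rm lin}+\mathbb E\langle\chi,f(X)\rangle\qquad\text{for all }f.\tag{8}$$
For the squared error, take $\chi=g(X)-Y$, where $g$ is the best affine predictor, and use convexity.

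For the cross-entropy, let $H$ denote the entropy on the simplex. We have $\ell(y,u)=\max_q\{H(q)+\langle q-y,u\rangle\}$, with the maximum attained at the softmax of $u$. Let the affine function $g_j$, with coefficients $\vartheta_j$, minimize $R+|\vartheta|^2/j$. Let $q_j$ be the softmax of $g_j(X)$. Since $|\vartheta_j|^2\le jR(0)$,
$$\mathbb E\big[(q_j-Y)(1,X^\top)\big]=-2\vartheta_j/j\to0,\qquad\mathbb EH(q_j)=R(g_j)+2|\vartheta_j|^2/j\ge R_{\rm lin}.$$
Let $q$ be a weak $L^2$ limit point of $(q_j)$. It takes values in the simplex. The functional $\mathbb EH$ is concave and continuous, hence weakly upper semicontinuous, so $\mathbb EH(q)\ge R_{\rm lin}$. Then $\chi=q-Y$ has the required properties. Its coordinates sum to zero, so $\langle\chi,f\rangle=\sum_{k\ge2}\chi_k(f_k-f_1)$.

*Step 2: each correlation is small.* For each $k$, define a scalar function $\tilde f$, a target $t$ and an event $\Omega$ as follows.

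- For the squared error, $\tilde f=f_k$, $t=\lambda Y_k+\mu Y_k'$, and $\mathcal Y_1,\mathcal Y_2$ contain all labels.
- For the cross-entropy and $k\geq2$, $\tilde f=f_k-f_1$, $t=\log(\lambda/\mu)$, and $\mathcal Y_1,\mathcal Y_2$ are the classes $k$ and $1$.

Let $\bar\ell$ be the excess loss of $f$ on the mixed example. In both cases, on $\Omega$,
$$|\tilde f(Z)-t|\le C\big(\sqrt{\bar\ell}+\bar\ell\,\big).\tag{9}$$
This is immediate for the squared error. For the cross-entropy, dropping the other classes from the softmax denominator shows that $\bar\ell$ is at least the Kullback–Leibler divergence from $\mathrm{Ber}(\lambda)$ to the Bernoulli law with logit $\tilde f(Z)$. As a function of $s=\tilde f(Z)-t$, this divergence is convex and has minimum value $0$ at $s=0$. Its second derivative is at least $1/C$ on $[-1,1]$. It is therefore at least $\min(s^2,|s|)/C$, which gives (9).

Let $T$ be given by Lemma 3 for $\chi_k$. The pairs in $U_n$ form a constant fraction of all pairs, so (9) gives
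$$\big|U_n[T(\tilde f(Z)-t)]\big|\le C\big(\sqrt{\mathcal E(f)}+\mathcal E(f)\big).$$
The function $Tt$ is bounded and has mean zero, so $\mathbb E\,U_n[Tt]^2\le C/n$ by (F3). Adding the error of Lemma 3 and summing over $k$, we obtain
$$|\mathbb E\langle\chi,f(X)\rangle|\le C\big(\sqrt{\mathcal E(f)}+\mathcal E(f)\big)+C\zeta\Big(\frac1{\sqrt n}+\frac{\|f\|}{\sqrt{nD}}\Big),$$
where $\zeta$ does not depend on $f$ and $\mathbb E\zeta^2\le1$. With (8), this proves (2) when $\mathcal E(f)\le1$. When $\mathcal E(f)>1$, (2) follows from $R(f)\geq0$ and $R_{\rm lin}\le R(0)\le C$. ∎

### A.5 Proof of Lemma 4

By (4) and a union bound, with probability tending to one,
$$\max_i\big||x_i|^2-1\big|\le D^{-1/3},\qquad\max_{i\ne j}|\langle x_i,x_j\rangle|\le D^{-1/3}.\tag{10}$$

Let $A(\lambda)=\lambda$ for the squared error, and $A(\lambda)=\log(1+2c\lambda/\varepsilon)$ for the cross-entropy. The output $A(\lambda)y_i+A(\mu)y_j$ has zero excess loss in the first case. In the second, its softmax is coordinatewise at least $(\lambda y_i+\mu y_j)/(1+\varepsilon/2)$, so its excess loss is at most $\varepsilon/2$.

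Fix $\varepsilon'>0$ and an even integer $k_0>3L$. The map $\lambda\mapsto\lambda b(r^2)$ is injective and $A(0)=0$. By the Stone–Weierstrass theorem, there is a polynomial $q(t)=\sum_kq_kt^k$, with only even degrees $k\ge k_0$, such that
$$\sup_{\lambda\in[0,1]}\big|a(r^2)\,q(\lambda b(r^2))-A(\lambda)\big|\le\varepsilon'.$$
Define
$$f^\circ(z)=a(|z|^2)\sum_iy_i\,q\big(b(|z|^2)\langle x_i,z\rangle\big).\tag{11}$$
By (5) and (10),
$$\|f^\circ\|^2\le\sum_k\frac{q_k^2}{h_k}\sum_{i,j}\langle y_i,y_j\rangle\langle x_i,x_j\rangle^k\le C_q\big(n+n^2D^{-k_0/3}\big)\le Bn .$$

At $z=\lambda x_i+\mu x_j$ with $i\ne j$, we have $|z|^2=r^2+o(1)$, $\langle x_i,z\rangle=\lambda+o(1)$ and $\langle x_j,z\rangle=\mu+o(1)$. The other examples contribute $O(nD^{-k_0/3})=o(1)$ to (11). Thus, uniformly,
$$f^\circ(z)=A(\lambda)y_i+A(\mu)y_j+O(\varepsilon')+o(1).$$
The pairs with $i=j$ are covered by the case $\lambda=1$. Taking $\varepsilon'$ small gives $\mathcal E(f^\circ)\le\varepsilon$. ∎

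### A.6 Proof of Theorem 5

We use the standard comparison inequality of convex optimization. Given the sample, for every $f^\circ$,
$$\mathbb E\Big[\mathcal E(\hat f_\tau)+\frac{\|\hat f_\tau\|^2}{\tau n}\Big]\le C\Big(\mathcal E(f^\circ)+\frac{\|f^\circ\|^2}{\tau n}\Big),\tag{12}$$
where the expectation is over the randomness of SGD.

For the first estimator, (12) follows from the definition. Along gradient flow, convexity gives $\frac{d}{dt}\frac12\|f_t-f^\circ\|^2\le\mathcal E(f^\circ)-\mathcal E(f_t)$. Integrating, and using that $\mathcal E(f_t)$ decreases, gives (12).

For SGD, $\bar\ell$ is convex, nonnegative and 1-smooth in $u$, so $|\nabla_u\bar\ell|^2\le2\bar\ell$. Let $\bar\ell_t$ be the excess loss on the example drawn at step $t$. Since $K\le1$ and $\gamma\le1/2$,
$$\|f_{t+1}-f^\circ\|^2\le\|f_t-f^\circ\|^2-\gamma\bar\ell_t(f_t)+2\gamma\bar\ell_t(f^\circ).$$
Summing, taking expectations and applying Jensen's inequality to the average gives (12).

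Now take $f^\circ$ from Lemma 4. The right side of (12) is at most $C(\varepsilon+B/\tau)$. Since $\tau\to\infty$ and $\varepsilon$ is arbitrary, $\mathcal E(\hat f_\tau)=o_P(1)$ and $\|\hat f_\tau\|^2=o_P(\tau n)=o_P(nD)$. Theorem 1 concludes. ∎

### A.7 Proof of Corollary 6

Here $D=d$. By symmetry, the label is balanced and uncorrelated with $X$, so $R_{\rm lin}=\log2$. Part 2 is then Theorem 5.

For $S\geq2$, let $g_S(z)=Sd\,(ab^2)(|z|^2)\,z_1z_2$. We use it as the logit of the positive class, with the other logit zero. Then $\|g_S\|^2\le CS^2d^2$. A Gaussian integral gives $R(g_S)\le C\log S/S+O(d^{-p})$ for every $p$.

For part 1, inequality (12) also holds for the ordinary empirical risk. Apply it with $f^\circ=g_S$ and $S=d^{5/4}$. The training loss is $o_P(1)$, and
$$\|\hat f_\tau\|^2=O_P\big(\tau n\,d^{-5/4}\log d+d^{9/2}\big)=o_P(n).$$
The loss is Lipschitz, so the Rademacher bound for kernel balls (Bartlett and Mendelson, 2002) gives $R(\hat f_\tau)=o_P(1)$.

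For part 3, fix $S$ with $R(g_S)\le\varepsilon/2$. Choose an odd polynomial $q$, with all degrees at least $21$, such that $|q(t)-t|\le\varepsilon'$ on $[0,b(1)]$. Put
$$\tilde g(z)=\frac{Sd}2\,(ab)(|z|^2)\sum_iq\big(b(|z|^2)\langle x_i,z\rangle\big)\,(x_{i1}z_2+x_{i2}z_1).$$
With probability tending to one, (10) holds and $\sum_i(x_{i1}^2+x_{i2}^2)\le3n/d$. The computation of A.5 then gives $\|\tilde g\|^2\le C_qS^2nd$.

At $z=\lambda x_i+\mu x_j$, the factors $q$ of the two parents equal $\lambda b(|z|^2)$ and $\mu b(|z|^2)$ up to $\varepsilon'+o(1)$. With these exact values, the two terms add up to $g_S(z)$. The other terms contribute $o(1)$. Hence the average of $|g_S-\tilde g|$ over the mixed examples is at most $CS\varepsilon'+o(1)$.

Let $f^\circ$ be given by (11) with $\mathcal E(f^\circ)\le\varepsilon/2$, and let $f=f^\circ+g_S-\tilde g$. For small $\varepsilon'$, we have $\mathcal E(f)\le\varepsilon$ and $\|f\|^2\le Bnd$. A test point has $|X|^2$ near $1$ and $\max_i|\langle x_i,X\rangle|\le d^{-1/3}$, except with probability $O(d^{-p})$ for every $p$. On this event, $f^\circ(X)$ and $\tilde g(X)$ are $o(1)$. Off it, they are bounded by their norms, which are polynomial in $d$. Thus $R(f)=R(g_S)+o(1)\le\varepsilon$. ∎

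### A.8 Proof of Theorem 7

We construct an approximate solution of the optimality equation and then show that it is close to $\hat f_\tau$. Here $\epsilon_d$ denotes any quantity that is $O(d^{-p})$ for some $p>0$. For random variables, this is meant in $L^2$. Write $\rho=\lambda/r$ and $\bar\rho=\mu/r$.

*Step 1: harmonic decomposition.* We use standard facts on spherical harmonics (see Ghorbani et al., 2021). The harmonics of degree $k$ form a space of dimension $B_k\sim d^k/k!$, which is nondecreasing in $k$. An orthonormal basis satisfies $\sum_\psi\psi(u)\psi(u')=B_kQ_k(\langle u,u'\rangle)$, where $Q_k(1)=1$ and $Q_k(t)\to t^k$ coefficientwise. Each $t^j$ is a convex combination of $Q_0,\dots,Q_j$. Hence $h=\sum_kh_{k,d}Q_k$ with $h_{k,d}\ge0$ and $\sum_kh_{k,d}=h(1)$, and dominated convergence gives $h_{k,d}\to h_k$.

Every $f\in\mathcal H$ has the form $a(|z|^2)\psi(\hat z)$. Let $|f|_\circ$ be the $L^2$ norm of $\psi$ on the sphere. For each $\lambda$, $\hat Z$ is uniform and independent of $|Z|$, so $\|f(Z)\|_2\asymp|f|_\circ$. Split $\mathcal H=\mathcal H_\le\oplus\mathcal H_>$ at harmonic degree $m$, and let $K_>$ and $\phi_>$ now refer to $\mathcal H_>$. Then $\dim\mathcal H_\le\le Cd^m$, and
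$$\|f\|^2\le Cd^m|f|_\circ^2\ \text{ on }\mathcal H_\le,\qquad|f|_\circ^2\le Cd^{-m-1}\|f\|^2\ \text{ on }\mathcal H_>.\tag{13}$$

Let $f=a\psi$, where $\psi$ is a harmonic of degree $k\le m$ and norm at most one. Extend $\psi$ to a homogeneous harmonic polynomial. Then $f(Z)=r^{1-k}\psi(Z)+\epsilon_d$, and the mean value property gives $\mathbb E[\psi(Z)|X,\lambda]=\lambda^k\psi(X)$. Thus
$$\mathbb E[f(Z)|\xi,\lambda]=v_k(\lambda)\psi(\hat X)+\epsilon_d.\tag{14}$$

Let $\mathcal K_d$ be the integral operator on $L^2(\nu)$ with kernel $rr'\big(h-\sum_{k\le m}h_{k,d}Q_k\big)(\rho\rho')$. This kernel converges uniformly to that of $\mathcal K$. It therefore suffices to prove the convergence with $S=(I+2\tau\mathcal K_d)^{-1}$ in (3). With $Z''$ as in (7), we have
$$\|K_>(Z,Z'')-\mathcal K_d(\lambda,\lambda')\|_4=\epsilon_d.\tag{15}$$
Indeed, with probability $1-\epsilon_d$, we have $\rho\le1-d^{-1/6}$, and $(|Z|,|Z''|,\langle\hat Z,\hat Z''\rangle)$ is within $d^{-1/3}$ of $(r,r',\rho\rho')$. Both kernels are bounded, and $|h'(t)|\le h(1)/(1-|t|)$, which gives (15).

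*Step 2: the candidate.* Define
$$g(z)=a(|z|^2)\sum_{k=1}^m\kappa_k\eta_k(\hat z),\qquad g_\xi=\sum_{k=1}^m\kappa_k\eta_k(\hat X)\,v_k,\qquad w_\xi=S(Yv_1-g_\xi),$$
$$J=g(Z)-g_\xi(\lambda)-g_{\xi'}(\mu),\qquad\varrho=w_\xi(\lambda)+w_{\xi'}(\mu)-J,\qquad s_\xi=2\tau\,\mathbb E[\varrho\,\phi_>(Z)\,|\,\xi].$$
The candidate is $f^\circ=g+\sum_is_{\xi_i}$, and $\varrho$ will be its residual.

The functions $Sv_k=v_k-2\tau\mathcal K_dSv_k$ are uniformly bounded, so $\|\varrho\|_4\le C$ by (F5). Since $\mathbb EY=0$, we have $\mathbb E[\varrho|\lambda]=0$, and (14) gives $\mathbb E[\varrho|\xi,\lambda]=w_\xi(\lambda)+\epsilon_d$. By (15) and the definition of $S$,
$$s_\xi(Z)=2\tau(\mathcal K_dw_\xi)(\lambda)+\epsilon_d=\lambda Y-g_\xi(\lambda)-w_\xi(\lambda)+\epsilon_d.\tag{16}$$

We have $\mathbb E\|s_\xi\|^2\le C$, and (13) gives $\|\mathbb Es_\xi\|^2\le Cd^{-m-1}$. A sum of $s_{\xi_l}$ over any fixed set of indices therefore satisfies
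$$\mathbb E\Big\|\sum_ls_{\xi_l}\Big\|^2\le Cn,\qquad\mathbb E\Big|\sum_ls_{\xi_l}\Big|_\circ^2=\epsilon_d.\tag{17}$$

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_{(n)}$ be the inner product and norm obtained by averaging over all $(i,j,\lambda)$. Let $\tilde y$ denote the mixed label, and set $\varrho=0$ when $i=j$. For $i\ne j$, apply (16) to both parents and (17) to the other examples, which are independent of them. The pairs with $i=j$ have total weight $1/n$ and residuals bounded in $L^2$. We obtain
$$\|\tilde y-f^\circ-\varrho\|_{(n)}=\epsilon_d.\tag{18}$$

*Step 3: approximate optimality.* Let $\Gamma(f)=\langle\varrho,f\rangle_n-\langle f^\circ,f\rangle/(\tau n)$. We claim that, uniformly in $f=f_\le+f_>$,
$$|\Gamma(f)|\le O_P(\epsilon_d)\big(|f_\le|_\circ+\|f_>\|/\sqrt n\big).\tag{19}$$

On $\mathcal H_>$, the function $G(\xi,\xi')=\mathbb E_\lambda[\varrho\,\phi_>(Z)]$ is symmetric, and $\mathbb E[G|\xi]=s_\xi/(2\tau)$. Its Hoeffding decomposition gives
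$$\frac1{n^2}\sum_{i\ne j}G(\xi_i,\xi_j)=\frac1{\tau n}\sum_is_{\xi_i}-\mathbb EG+O_{L^2}(1/n).$$
The first term cancels the penalty in $\Gamma$, and $\|\mathbb EG\|\le Cd^{-(m+1)/2}=\epsilon_d/\sqrt n$.

On $\mathcal H_\le$, the penalty is at most $C(d^m/n)|f|_\circ$ by (13). The vector of functions $a\psi$, for $\psi$ in an orthonormal basis, has squared length at most $Cd^m$ at every point. Hence $\langle\varrho,f\rangle_n$ differs from its mean by $O_P(\sqrt{d^m/n})\,|f|_\circ$, uniformly in $f$.

It remains to compute this mean. For $f=a\psi$ with $\psi$ a unit harmonic of degree $k\in[m]$, (14) gives
$$\mathbb E[Jf(Z)]=\kappa_kI_k\langle\eta_k,\psi\rangle+\epsilon_d,\qquad\mathbb E[w_\xi(\lambda)f(Z)]=\langle v_k,S(v_1-\kappa_kv_k)\rangle\,\langle\eta_k,\psi\rangle+\epsilon_d .$$
By (3), $\mathbb E[\varrho f(Z)]=\epsilon_d$. For $k=0$ the same holds, because $a(|Z|^2)=r+\epsilon_d$ and $\mathbb E[\varrho|\lambda]=0$. This proves (19).

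*Step 4: stability.* Apply (F4) on each subspace. Uniformly in $f$, it gives $|f_\le|_\circ\le O_P(1)\|f_\le\|_{(n)}$ and $\|f_>\|_{(n)}^2\le O_P(\log n/n)\|f_>\|^2$. In the second bound, the pairs with $i=j$ contribute at most $\|f_>\|^2/n$.

Let $\delta=\hat f_\tau-f^\circ$ and $N^2=\|\delta\|_{(n)}^2+\|\delta\|^2/(\tau n)$. The two bounds give $|\delta_\le|_\circ\le O_P(\sqrt{\log n})\,N$. The optimality equation of $\hat f_\tau$, together with (18) and (19), yields
$$N^2=\langle\tilde y-f^\circ-\varrho,\delta\rangle_n+\Gamma(\delta)\le O_P(\epsilon_d)\,N .$$
So $N=O_P(\epsilon_d)$, and then $|\delta|_\circ=o_P(1)$ by (13). With (17) and $a(|X|^2)\to1$, this proves the convergence.

*Step 5: the coefficients.* By the symmetry of $\nu$, $I_k=\mathbb E[r^2(1-\rho^{2k}-\bar\rho^{2k})]$. Thus $I_1=0$ and $\kappa_1=1$. For $k\ge2$, we have $I_k>0$ and
$$\kappa_k(0)=\frac{\mathbb E[r^2(\rho^{k+1}+\bar\rho^{k+1})]}{\mathbb Er^2}\in(0,1).$$
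If $\mathcal Kw=0$, then $rw$ is orthogonal to $\rho^k$ for all even $k>m$. The map $\lambda\mapsto\rho$ is a homeomorphism of $[0,1]$. By the Stone–Weierstrass theorem, $rw$ is orthogonal to all continuous functions vanishing at $0$, so $w=0$. The spectral theorem then gives $S_\tau\to0$ strongly as $\tau\to\infty$. Hence $\kappa_k(\tau)\to0$ for $k\ge2$. ∎

### A.9 Proof of Theorem 8

By homogeneity of the ReLU, $\mathcal W(f)$ is the infimum of $\sum_j|o_j|$ over representations with $|w_j|^2+t_j^2=1$. A homogeneous harmonic polynomial $F$ of degree $j$ satisfies $\mathbb E|\nabla F(X)|^2=jd\,\mathbb EF(X)^2$, by Gaussian integration by parts. Write $\iota=\iota(\chi)\ge d^{-1/2}$, and keep the notation $\rho,\bar\rho$.

*Step 1: an explicit test function.* Let $T=\langle\nabla\chi(X),X'\rangle$. It is centered in each variable, since $k\geq2$, and $\|T\|_2^2=k$.

Given $\lambda$, the vectors $U=\rho X+\bar\rho X'$ and $U'=-\bar\rho X+\rho X'$ are independent copies of $X$. By the mean value property, $\mathbb E[\chi(X+sX')|U,\lambda]=(\rho+s\bar\rho)^k\chi(U)$. Differentiate at $s=0$ and use $f(Z)=f(U)$. This gives
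$$\mathbb E[Tf(Z)]=k\,\mathbb E[\rho^{k-1}\bar\rho]\ \mathbb E[\chi(X)f(X)].\tag{20}$$

*Step 2: concentration over neurons.* Let $\sigma(z)=(\sqrt d\langle w,\hat z\rangle+t)_+$ with $|w|^2+t^2=1$, and write $w=|w|e$ with $|e|=1$. The variable $\tilde\sigma=(\sqrt d\langle w,Z\rangle/r+t)_+$ satisfies $\|\tilde\sigma\|_4\le C$ and $\|\sigma(Z)-\tilde\sigma\|_4\le Cd^{-1/2}$. It depends on the inputs only through $\langle e,X\rangle$ and $\langle e,X'\rangle$.

When conditioning $T\tilde\sigma$ on $X$, we may therefore replace $T$ by $T_1=\partial_e\chi(X)\langle e,X'\rangle$, which has $\|T_1\|_2\le\iota$. When conditioning on $X'$, we may replace $T$ by $T_2=\mathbb E[T\,|\,\langle e,X\rangle,X']$. The Gaussian Poincaré inequality in the variable $\langle e,X\rangle$ gives
$$\|T_2\|_2^2\le d^{-1}\,\mathbb E\langle\nabla\partial_e\chi(X),X'\rangle^2\le(k-1)\iota^2 .$$
Let $G=\mathbb E_\lambda[T\sigma(Z)]$. By Hölder's inequality and (F5), both $\mathbb E[G|\xi]$ and $\mathbb E[G|\xi']$ have $L^2$ norm at most $C\iota$. Since $|\sigma|\le2\sqrt d$, we also have $\|G\|_p\le C\sqrt d\,p^{k/2}$.

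Take $p=\lceil d\log n\rceil$. In the Hoeffding decomposition of $G$, apply Rosenthal's inequality to the two one-variable parts. Apply the Marcinkiewicz–Zygmund inequality twice, once in each index, to the remaining part. Since $n\ge d^{k+4}$,
$$\|U_n[G]-\mathbb EG\|_p\le C\iota\sqrt{p/n}+C\sqrt d\,p^{1+k/2}/n\le C\iota\sqrt{p/n}.$$

The parameters $(w,t)$ have a $(1/n)$-net of size at most $(3n)^{d+1}\le e^{Cp}$. Moving to the net changes $\sigma$ by at most $2\sqrt d/n$ everywhere. The expected supremum of $|U_n[G]-\mathbb EG|$ over all neurons is thus at most $C\iota\sqrt{p/n}$.

Finally, $U_n[T(\lambda Y+\mu Y')]=O_P(n^{-1/2})$ by (F3), and $U_n[T^2]=O_P(1)$. By (20) and Cauchy–Schwarz, uniformly over all networks,
$$|\mathbb E[\chi(X)f(X)]|\le O_P(1)\Big(\sqrt{\mathcal E(f)}+\frac1{\sqrt n}+\iota\sqrt{\frac{d\log n}n}\ \mathcal W(f)\Big).\tag{21}$$

*Step 3: memorization with small weights.* With probability tending to one, (10) holds, $\sum_iy_i^2\le Cn$ and $\max_i|y_i|\le\log^2n$. Fix $\varepsilon>0$. The construction of A.5, with $a=1$ and $b(s)=s^{-1/2}$, gives $f^\circ(z)=\sum_iy_iq(\langle x_i,\hat z\rangle)$ with $\mathcal E(f^\circ)\le\varepsilon$. We show that, on the mixed inputs, $f^\circ$ is a uniform limit of networks with $\mathcal W\le\Lambda\sqrt{n/d}$. Here and below, $\Lambda$ denotes powers of $\log n$ that may depend on $\varepsilon$.

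It suffices to treat one monomial of $q$, of even degree $m>3L$. Put $\bar x_i=\sqrt d\,x_i$ and $\bar z=\sqrt d\,\hat z$. Then
$$\sum_iy_i\langle x_i,\hat z\rangle^m=d^{-m}\sum_{l\in[d]^{m-1}}\bar z_{l_1}\cdots\bar z_{l_{m-1}}\langle u_l,\bar z\rangle,\qquad u_l=\sum_iy_i\,\bar x_{il_1}\cdots\bar x_{il_{m-1}}\,\bar x_i .$$
By (10), $\sum_l|u_l|^2=d^m\sum_{i,j}y_iy_j\langle x_i,x_j\rangle^m\le Cd^mn$. Cauchy–Schwarz gives
$$d^{-m}\sum_l(|u_l|+d)\le C\sqrt{n/d}.\tag{22}$$

With probability tending to one, all coordinates of all $\bar x_j$ are at most $\Lambda$ in absolute value. The term $i=j$ of $u_l$ then has norm at most $\Lambda\sqrt d$. The rest of $u_l$ is independent of the standard Gaussian vector $\bar x_j$. A union bound therefore gives $|\langle u_l,\bar x_j\rangle|\le\Lambda(|u_l|+d)$ for all $j$ and $l$. Mixed inputs have norm at least $1/2$, so the same bounds hold for their $\bar z$.

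The monomial is thus a linear combination, of total weight (22), of products of $m$ linear forms in $\bar z$. Each form has norm at most $1$ and is bounded by $\Lambda$ on the mixed inputs. By polarization, each product is a combination, of total weight at most $1$, of powers $\langle w,\bar z\rangle^m$ with $|w|\le m$ and $|\langle w,\bar z\rangle|\le\Lambda$. For $|t|\le\Lambda$,
$$t^m=m(m-1)\int_0^\Lambda s^{m-2}\big[(t-s)_++(-t-s)_+\big]\,ds.\tag{23}$$
Riemann sums of (23) give the required networks.

*Step 4: conclusion.* We have $\omega\Lambda\sqrt{n/d}\to0$ for every fixed $\varepsilon$, so the infimum of $\mathcal E+\omega\mathcal W$ is $o_P(1)$. Hence $\mathcal E(\hat f)=o_P(1)$ and $\mathcal W(\hat f)=o_P(d^\theta\sqrt{n/d})$. Since $\iota\le d^{-\theta'}$, the right side of (21) is $o_P(1)$. This proves the first claim.

For $Y=\chi_\star(\hat X)$, we have $\|Y-\chi_\star(X)\|_2\to0$. The first claim and Cauchy–Schwarz give
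$$R(\hat f)\ge\tfrac12\big(\mathbb E[\chi_\star(X)(Y-\hat f(X))]\big)^2=\tfrac12-o_P(1)=R(0)-o_P(1).$$

Without Mixup, apply (23) with $m=2$ and upper limit $\sqrt d$. It shows that the target is a uniform limit of networks with $\mathcal W\le Cd^{3/2}$. The estimator therefore has $\mathcal W\le Cd^{3/2}$ and training loss at most $C\omega d^{3/2}\to0$. Networks in this ball are bounded by $Cd^2$, and the ball has Rademacher complexity at most $Cd^2/\sqrt n$. By contraction (Bartlett and Mendelson, 2002), the generalization gap is $O_P(d^4/\sqrt n)$, which tends to zero for $n=d^9$. ∎
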